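# Sharp step size conditions for the viscosity Cesàro mean method with a sequence of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**KEYWORDS** Viscosity Cesàro mean approximation; Split generalized vector equilibrium problem; Common fixed point; Step size; Compactness

**Abstract** In this paper, we study the viscosity Cesàro mean method of Kazmi, Rizvi and Farid when its $n$th step averages the first $n+1$ members of an arbitrary sequence of nonexpansive self-mappings of a closed convex subset $C$ of a Hilbert space, and a common solution exists. If $C$ is boundedly compact and not a point, the method converges to the intended solution for all data exactly when its step sizes satisfy $\sum\alpha_n=\infty$ and $\sum_{n\le k<2n}\alpha_k\to0$. On every set that is not boundedly compact this criterion is false, and a sharp threshold appears. Let the relaxation and resolvent parameters be constant, let $\sum\alpha_n=\infty$, and let the mean step size over $[n,n+L_n)$ be $O(1/(n\log n))$, where $L_n\le n$. Then strong convergence holds if $L_n=O(\sqrt n\log^{3/2}n)$. If $L_n/(\sqrt n\log^{3/2}n)\to\infty$, even weak convergence to a solution can fail, on every such set.

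**MATHEMATICS SUBJECT CLASSIFICATION:** 47H09; 47H10; 47J25

## 1. Introduction

In what follows, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets in real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear. A topological vector space $Y$ is ordered by a pointed closed convex cone $P$, and $e\in P\setminus\{0\}$ is fixed. We call $C$ *boundedly compact* if its bounded closed subsets are compact.

In 2015, Kazmi, Rizvi and Farid [1] considered the following split vector form of the equilibrium problem of Blum and Oettli [2]. Given $F_1:C\times C\to Y$, $F_2:Q\times Q\to Y$, $\phi_1:C\to Y$ and $\phi_2:Q\to Y$, find $x^*\in C$ with $Ax^*\in Q$ and

$$F_1(x^*,x)+\phi_1(x)-\phi_1(x^*)\in P,\quad\forall x\in C,\tag{1.1}$$

$$F_2(Ax^*,y)+\phi_2(y)-\phi_2(Ax^*)\in P,\quad\forall y\in Q.\tag{1.2}$$

Let $\Gamma$ be the solution set, and let $J^1_r,J^2_r$ be the resolvents of the two problems. To find a point of $\Gamma$ fixed by nonexpansive mappings $T_i:C\to C$, they proposed the scheme

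$$\begin{cases}u_n=J^1_{r_n}\big(x_n+\delta A^*(J^2_{r_n}-I)Ax_n\big),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nB)M_nu_n+\gamma_ne_n,\end{cases}\qquad M_n=\frac1{n+1}\sum_{i=0}^nT_i.\tag{1.3}$$

Here $f$ is a contraction, $B$ is strongly positive and $\gamma_ne_n$ is an error. Their Theorem 3.1 asserts strong convergence for compact $C$ and $Q$, with step sizes satisfying

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty.\tag{1.4}$$

The family in [1] is called finite, but the upper index of the mean is the iteration counter. We take the formula as printed: one mapping joins the mean at each step, and no relation between the mappings is assumed. Our negative results concern this reading. They do not concern a fixed finite average or the powers of one mapping.

Conditions (1.4) go back to Halpern [3]. Suzuki [4] proved that they are necessary and sufficient for one averaged mapping. Shimizu and Takahashi [5] proved that they suffice for Cesàro means of powers. For countable families, Aoyama et al. [6] used convex combinations whose weights have positive limits. Maingé [7] allowed vanishing weights, provided that $\alpha_n$ is negligible compared with each weight and the parameters vary slowly. Recently, sharp termwise conditions relating $\alpha_n$ to vanishing resolvent and relaxation parameters were obtained in [8], and weight conditions for countable $W$-mappings in [9].

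We ask how far the step size and compactness hypotheses for (1.3) can be relaxed. Theorem 3.1 shows that (1.4) is not sufficient. On a boundedly compact set with more than one point, the exact condition is

$$\sum\alpha_n=\infty,\qquad\sum_{n\le k<2n}\alpha_k\to0.\tag{1.5}$$

The termwise condition $n\alpha_n\to0$, which follows the idea of [7], can thus be replaced by an average over windows of length $n$.

Our main result, Theorem 3.2, finds how long the windows may be without compactness. Let $0<\tau\le1$, let $1\le L_n\le n$ be integers, and consider

$$\sum\alpha_n=\infty,\qquad\frac1{L_n}\sum_{n\le k<n+L_n}\alpha_k=O\Big(\frac1{n(\log n)^\tau}\Big).\tag{1.6}$$

For constant $\beta_n$ and $r_n$, the critical length is $\sqrt n(\log n)^{3\tau/2}$. Convergence holds up to and including this order. If $L_n$ exceeds it by a factor tending to infinity, convergence can fail on every closed convex set that is not boundedly compact. We know of no earlier threshold of this kind.

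Two devices in the proof are borrowed. Moving an orbit through fresh coordinates is familiar from Genel and Lindenstrauss [10] and Hundal [11]; see [12] for a recent counterexample on Cesàro means. We also adapt the square function estimate for ergodic averages [13].

## 2. Preliminaries

For $r>0$ and $x\in H_1$, put

$$J^1_rx=\Big\{w\in C:F_1(w,y)+\phi_1(y)-\phi_1(w)+\frac er\langle y-w,w-x\rangle\in P,\ \forall y\in C\Big\},$$

and define $J^2_r$ on $H_2$ in the same way.

**Assumption 2.1.**

(i) For $j=1,2$, we have $F_j(x,y)+F_j(y,x)\in-P$, and $J^j_r$ has nonempty values for all $r>0$.

(ii) The mappings $T_i:C\to C$, $i\ge0$, are nonexpansive, and $\Theta=\Gamma\cap\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$.

(iii) The mapping $f:H_1\to H_1$ is a $\rho$-contraction. The operator $B$ is bounded and self-adjoint, with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$. Further, $\gamma>0$ and $\mu:=\bar\gamma-\gamma\rho>0$.

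(iv) We have $x_0\in C$, $\delta>0$, $\delta\|A\|^2<2$ and $\|\gamma_ne_n\|=o(\alpha_n)$.

(v) We have $\alpha_n>0$, $\alpha_n+\beta_n\le1$, $0<\inf\beta_n\le\sup\beta_n<1$ and $\inf r_n>0$.

Conditions for nonemptiness in (i) are given in [1,14], and in [2] for the scalar case.

**Lemma 2.1.** *The mappings $J^1_r$ and $J^2_r$ are single-valued and firmly nonexpansive, and $\Gamma=\{x:J^1_rx=x,\ J^2_rAx=Ax\}$. If $s\le r$, then $\|x-J^j_sx\|\le\|x-J^j_rx\|$.*

**Proof.** Let $w\in J^j_rx$ and $w'\in J^j_sx'$. Add the defining relations, tested at $w'$ and $w$. Since $P$ is pointed, Assumption 2.1(i) gives

$$\Big\langle w-w',\frac{x-w}r-\frac{x'-w'}s\Big\rangle\ge0.$$

The case $r=s$ gives the first assertion, and the description of $\Gamma$ follows from the definitions. If $x=x'$, put $a=\|x-w\|$ and $a'=\|x-w'\|$. The Cauchy–Schwarz inequality gives $(a-a')(a/r-a'/s)\le0$, which excludes $a'>a$ when $s\le r$. □

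Thus $\Theta$ is closed and convex. Since $B-\gamma f$ is Lipschitz and $\mu$-strongly monotone, there is a unique $z\in\Theta$ such that

$$g(x):=\langle\gamma f(z)-Bz,x-z\rangle\le0,\quad\forall x\in\Theta.$$

This is the limit named in [1].

**Definition 2.1.** Fix $C$, $\{\beta_n\}$ and $\{r_n\}$. A sequence $\{\alpha_n\}$ satisfying Assumption 2.1(v) is *universal on $C$* if $x_n\to z$ for every choice of the remaining data satisfying Assumption 2.1.

All our counterexamples take $Y=\mathbb R$, $F_j=\phi_j=0$, $H_2=H_1$, $Q=C$, $A=B=I$, $\delta=1/2$, $\gamma=1$, $e_n=0$ and $f\equiv\bar u\in C$. Then $\Gamma=C$, $u_n=x_n\in C$, and (1.3) becomes

$$x_{n+1}=\alpha_n\bar u+\beta_nx_n+(1-\beta_n-\alpha_n)M_nx_n.\tag{2.1}$$

The form of (2.1) is preserved by translations and dilations.

**Lemma 2.2** [15]. *Let $T$ be nonexpansive on a closed convex subset of a Hilbert space. If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

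**Lemma 2.3** (Hardy's inequality [16]). *For $\theta_i\ge0$,*

$$\sum_{k\ge0}\Big(\frac1{k+1}\sum_{i=0}^k\theta_i\Big)^2\le4\sum_{i\ge0}\theta_i^2.$$

**Lemma 2.4.** *Suppose that $C$ is not boundedly compact. After a translation and a dilation, there is an orthonormal sequence $\{\mathbf e_k\}_{k\ge1}$ such that $C$ contains every $\sum c_k\mathbf e_k$ with $c_k\ge-k^{-2}$ and $\sum|c_k|\le3$.*

**Proof.** There are $y\in C$ and $w_k\rightharpoonup0$ with $y+w_k\in C$ and $\|w_k\|\ge\kappa>0$. Put $y_0=y+\sum_{k\ge1}2^{-k-1}w_k$. The convex set $C-y_0$ contains $w_k/2$ and $-2^{-k-1}w_k$. Hence it contains a neighbourhood of $0$ in every finite-dimensional subspace $V$ of $\operatorname{span}\{w_k\}$.

Since $P_Vw_k\to0$, for large $k$ the set $C-y_0$ contains $(w_k-P_Vw_k)/4$. This vector is orthogonal to $V$ and has norm at least $\kappa/5$. By induction, we obtain orthonormal vectors with $y_0+(\kappa/5)\mathbf e_k\in C$. Dilate so that $\kappa/5=5$, and move the origin to $y_0+\sum k^{-2}\mathbf e_k$. The claim follows because $c_k+k^{-2}\ge0$ and $\sum(c_k+k^{-2})\le5$. □

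**Lemma 2.5.** *For each $m\ge1$ there is a $1$-periodic curve $c(t)=(c_j(t))_{|j|\le m}$ in $\mathbb R^{2m+1}$ such that:*

(i) *$c'=\Omega c$, where $\Omega$ is skew-symmetric and $\|\Omega\|=2\pi m$;*

(ii) *$c_j\ge0$, $\sum_jc_j=1$ and $\int_0^1c_j=1/(2m+1)$;*

(iii) *$c_j(0)\to\bar c_j$ as $m\to\infty$, where $\sum_{j\in\mathbb Z}\bar c_j=1$ and $\bar c_0=1/2$.*

**Proof.** Take the Fejér kernel and its samples,

$$\mathcal F_m(t)=\frac{\sin^2\pi(m+1)t}{(m+1)\sin^2\pi t},\qquad c_j(t)=\frac1{2m+1}\mathcal F_m\Big(\frac j{2m+1}-t\Big).$$

On real trigonometric polynomials of degree at most $m$, sampling at these $2m+1$ points is a multiple of an $L^2$ isometry onto $\mathbb R^{2m+1}$, and it preserves mean values. Differentiation on this space is skew-symmetric with norm $2\pi m$. This proves (i) and (ii). For $j\ne0$, the limit $\bar c_j$ is $2/(\pi j)^2$ if $j$ is odd and $0$ if $j$ is even. These limits sum to $1/2$, and $c_0(0)\to1/2$. □

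**Notation.** Intervals of indices consist of integers, and $\alpha(E)=\sum_{n\in E}\alpha_n$. We repeatedly use the fact that the total variation of a real sequence is at most its oscillation plus twice the sum of its positive increments.

## 3. Main result

Put $S_n=J^1_{r_n}(I+\delta A^*(J^2_{r_n}-I)A)$ and $W_n=\beta_nI+(1-\beta_n)M_nS_n$. For $p\in\Theta$, put

$$D_n=\|x_n-u_n\|^2+\|(I-J^2_{r_n})Ax_n\|^2+\frac1{n+1}\sum_{i=0}^n\|u_n-T_iu_n\|^2,$$

$$v_n=v_n(p)=\alpha_n+\big|\|x_{n+1}-p\|^2-\|x_n-p\|^2\big|.$$

The first lemma follows the usual estimates for viscosity methods [1,7].

**Lemma 3.1.** *Let Assumption 2.1 hold and $\alpha_n\to0$. Then $W_n$ is nonexpansive, $\{x_n\}$ is bounded, and:*

(i) $x_{n+1}=W_nx_n+O(\alpha_n)$;

(ii) *$\sum_{n\in E}(D_n+v_n)=O(1+\alpha(E))$, uniformly over finite intervals $E$;*

(iii) $\|x_{n+1}-z\|^2\le(1-2\mu\alpha_n)\|x_n-z\|^2+2\alpha_ng(x_n)+o(\alpha_n)$;

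(iv) *if $h$ is continuous, affine and nonpositive on $\Theta$, and $\varepsilon>0$, there is $K$ such that $h(x_n)\le\varepsilon+KnD_n$ for all large $n$. If $C$ is boundedly compact, this also holds for $h=\operatorname{dist}(\cdot,\Theta)$.*

**Proof.** Let $k_n=(I-J^2_{r_n})Ax_n$ and $w_n=x_n-\delta A^*k_n$. Firm nonexpansiveness of $J^1_{r_n}$ and $I-J^2_{r_n}$ gives

$$\|u_n-p\|^2\le\|x_n-p\|^2-\delta(2-\delta\|A\|^2)\|k_n\|^2-\|w_n-u_n\|^2.$$

The same computation for two arbitrary points shows that $S_n$, and hence $W_n$, is nonexpansive. By convexity,

$$\|W_nx_n-p\|^2\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|u_n-p\|^2-\frac{\beta_n(1-\beta_n)}{n+1}\sum_{i=0}^n\|x_n-T_iu_n\|^2.$$

These estimates and the triangle inequality give a constant $\kappa>0$ such that

$$\|W_nx_n-p\|^2\le\|x_n-p\|^2-\kappa D_n.\tag{3.1}$$

For large $n$, we have $\|(1-\beta_n)I-\alpha_nB\|\le1-\beta_n-\alpha_n\bar\gamma$. Thus $\|x_{n+1}-p\|\le(1-\mu\alpha_n)\|x_n-p\|+O(\alpha_n)$, and $\{x_n\}$ is bounded. Moreover,

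$$x_{n+1}=W_nx_n+\alpha_n\big[\gamma f(x_n)-Bx_n+B(x_n-M_nu_n)+o(1)\big].$$

This proves (i), and (ii) follows by summing (3.1). Both $x_n-M_nu_n$ and $x_n-W_nx_n$ have norm at most $2\sqrt{D_n}$. Therefore

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\langle(B-\gamma f)x_n,x_n-z\rangle-\kappa D_n+O(\alpha_n\sqrt{D_n})+o(\alpha_n).$$

The two terms involving $D_n$ sum to at most $O(\alpha_n^2)$, so strong monotonicity gives (iii).

If (iv) fails, there is a subsequence along which $nD_n\to0$, $h(x_n)>\varepsilon$ and $x_n\rightharpoonup x$. Along it, $x_n-u_n$, $w_n-u_n$, $k_n$ and each $u_n-T_iu_n$ tend to zero. Lemma 2.1 with $s=\inf r_n$ and Lemma 2.2 give $x\in\Theta$. If $C$ is boundedly compact, the convergence is strong because $u_n\in C$. In either case $h(x)\ge\varepsilon$, a contradiction. □

**Lemma 3.2.** *Let Assumption 2.1 and (1.4) hold. Suppose that*

$$\limsup_{s\to\infty}\sum_{n\in E_s}\alpha_ng(x_n)\le0\tag{3.2}$$

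*whenever the intervals $E_s$ satisfy $\min E_s\to\infty$ and $\alpha(E_s)\le1$. Then $x_n\to z$.*

**Proof.** Put $V_n=\|x_n-z\|^2$, and suppose that $V_{n_s}\to V=\limsup V_n>0$. By Lemma 3.1(i), there is $K$ with $V_n\le V_k+K\alpha([k,n))$ for $k\le n$. Choose $\eta\in(0,1)$ with $K\eta<V/2$, and choose $m_s\to\infty$ with $\alpha([m_s,n_s))\to\eta$. For large $s$, we have $V_k\ge V/2$ on $[m_s,n_s)$. Summing Lemma 3.1(iii) there gives $V\le V-\mu\eta V$, which is impossible. □

**Theorem 3.1.** *Let $C$ have more than one point, and let the parameters satisfy Assumption 2.1(v).*

(a) *Every universal sequence satisfies (1.5).*

(b) *If $C$ is boundedly compact, every sequence satisfying (1.5) is universal.*

(c) *On any $C$, the conditions $\sum\alpha_n=\infty$ and $n\alpha_n\to0$ imply universality. For nonincreasing sequences they are also necessary.*

**Proof.** (a) Use (2.1) with $x_0\ne\bar u$. If every $T_i$ is the identity, then $z=\bar u$ and $x_n-z=\prod_{k<n}(1-\alpha_k)(x_0-z)$. Hence $\sum\alpha_n=\infty$.

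Next, let $T_0\equiv x_0$ and $T_i=I$ for $i\ge1$. Then $z=x_0$ and $x_n=x_0+s_n(\bar u-x_0)$, where $0\le s_n\le1$ and

$$s_{n+1}-s_n=\alpha_n(1-s_n)-\frac{1-\beta_n-\alpha_n}{n+1}s_n.\tag{3.3}$$

If $s_n\to0$, summation over $[n,2n)$ gives $\alpha([n,2n))\to0$.

(b) Put $d_n=\operatorname{dist}(x_n,\Theta)$. Lemma 3.1(i) gives $d_{n+1}\le d_n+O(\alpha_n)$. For fixed $R>2$, we have $\alpha([n/R,n])\to0$. By Lemma 3.1(ii), for large $n$ some $k\in[n/R,n]$ has $kD_k=O(1/\log R)$, with a constant independent of $R$. Lemma 3.1(iv) now gives

$$\limsup d_n\le\varepsilon+O(K/\log R).$$

Let $R\to\infty$ and then $\varepsilon\to0$. We get $d_n\to0$, which implies (3.2).

(c) By Lemma 3.1(ii) and (iv), the sum in (3.2) is at most $\varepsilon+O(K\max_{n\in E_s}n\alpha_n)$. This proves sufficiency. For nonincreasing sequences, $n\alpha_{2n}\le\alpha([n,2n))$, so necessity follows from (a). □

The next lemma supplies the counterexamples. Given $\psi(t)=\eta t^\sigma$ with $\eta,\sigma>0$, call $n$ a *pulse* if $[\psi(n),\psi(n+1))$ contains an integer.

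**Lemma 3.3.** *Let $\beta_n\equiv\beta\in(0,1)$, $0<\alpha_n\le1-\beta$ and $0<\sigma\le1/2$. Suppose that there is a sequence of triples $(a,b,\eta)$, with $a,b$ integers and $a\to\infty$, such that:*

(i) *$2a\le b\le a^{\log a}$ and $\psi(a)\ge1$;*

(ii) *$\alpha([a,b))\to\infty$, and $\alpha_n\le n^{-2}$ whenever $n\in[a,b)$ is not a pulse;*

(iii) $\log^2(b/a)\sum_{n=a}^b\psi'(n)^2\to0$.

*If $C$ is not boundedly compact, there are nonexpansive $T_i:C\to C$ with a common fixed point, and $x_0,\bar u\in C$, such that $T_0\bar u\ne\bar u$ and a subsequence of (2.1) converges strongly to $\bar u$.*

**Proof.** Normalize $C$ as in Lemma 2.4, and put

$$\Delta=\Big\{\sum c_k\mathbf e_k:c_k\ge0,\ \sum c_k\le2\Big\}.$$

Call a skew-symmetric operator $\Xi$ *small* if, for some $d$, its range lies in $\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_d\}$ and $\|\Xi\|\le1/(2d^2)$. For $y\in\Delta$, the vector $\exp(\Xi)y-y$ then lies in that span and has norm at most $d^{-2}$. Hence $\exp(\Xi)y\in C$.

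We shall take $T_i=P_C\exp(\Xi_i)$ with $\Xi_i$ small. Each $T_i$ is nonexpansive, fixes $0$, and equals $\exp(\Xi_i)$ on $\Delta$.

Relabel the even-numbered $\mathbf e_k$ as $\mathbf f_j$, $j\in\mathbb Z$, and keep the odd-numbered ones in reserve. Put $\bar u=\sum\bar c_j\mathbf f_j$ and $x_0=0$, so that $\|x_n\|\le1$ for all $n$. Let $\Xi_0\ne0$ be small and act in the plane of $\mathbf f_0,\mathbf f_1$. Then $T_0\bar u\ne\bar u$.

Suppose that $\Xi_i$ has been defined for $i<n_0$, and let $\varepsilon>0$. It suffices to extend this finite sequence so that $\|x_n-\bar u\|\le3\varepsilon$ for some $n>n_0$.

Choose $m_0$ such that $2\sum_{|j|>m_0}\bar c_j<\varepsilon$ and every $\mathbf f_j$ used so far has $|j|\le m_0$. Below, limits are taken along the triples. Constants may depend on $\beta$, $\sigma$, $m_0$ and the operators already chosen, but not on the triple. By (i) and (iii), we can choose integers $m\le\log^2b$ with

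$$\frac{\log(b/a)}m\to0,\qquad\mathcal E:=m^2\sum_{a/2\le n\le b}\psi'(n)^2\to0.\tag{3.4}$$

*Step 1: a curve.* Fix a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi(s-k)^2=1$ for all $s$. Label the first unused reserve vectors $\mathbf g_{j,k}$, where $m_0<|j|\le m$ and $0\le k\le\log b+1$. For $a/4\le t\le b$, let $R(t):\mathbb R^{2m+1}\to H_1$ send the $j$th basis vector to

$$\mathbf f_j\quad\text{if }|j|\le m_0,\qquad\sum_k\chi(\log t-k)\mathbf g_{j,k}\quad\text{if }|j|>m_0.$$

Then $R^*R=I$, $R^*R'=0$, $\|R'\|=O(1/t)$ and $\|R''\|=O(1/t^2)$. With $c$ and $\Omega$ from Lemma 2.5, set

$$y(t)=R(t)c(\psi(t)),\qquad G=\psi'R\Omega R^*+R'R^*-R(R')^*.$$

We have $y(t)\in\Delta$, $\|y(t)\|\le1$, $G^*=-G$ and $y'=Gy$. Since $t\psi'(t)\ge\sigma/2$,

$$\|G\|+t\|G'\|=O(m\psi'),\qquad\|y''\|=O(m^2\psi'^2).\tag{3.5}$$

Put $h(t)=\sum_{|j|\le m_0}c_j(\psi(t))$. Substitute $s=\psi(t)$, split into unit intervals and use Lemma 2.5(ii). This gives

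$$\int_a^bh(t)\frac{dt}t\le\frac{2m_0+1}{\sigma(2m+1)}\big(1+\sigma\log(b/a)\big)\to0.$$

Also $h'=O(m\psi')$, and $\sum_{n=a}^bm\psi'(n)/n=O(\sqrt{\mathcal E/a})$ by the Cauchy–Schwarz inequality. Consequently,

$$\sum_{a\le n<b}\frac{h(n)}n\to0.\tag{3.6}$$

*Step 2: the mappings.* Let $\zeta_n=\min\{1,\max\{0,2n/a-1\}\}$. Put $\Xi_n=0$ for $n_0\le n\le a/2$, and

$$\Xi_n=\frac{\zeta_n(n+1)G(n)-\zeta_{n-1}nG(n-1)}{1-\beta},\qquad a/2<n<b.$$

By (3.5) and (3.4), $\|\Xi_n\|=O(m\psi'(n))=o(a^{-1/2})$. Only the first $O(m\log b)=O(\log^6a)$ vectors $\mathbf e_k$ are involved. Thus these operators are small for all late triples. Further,

$$\sum_{i=n_0}^n\Xi_i=\frac{n+1}{1-\beta}G(n),\qquad a\le n<b.\tag{3.7}$$

Fix $n\in[a,b)$. For $i<n_0$, the operator $\Xi_i$ annihilates the new reserve vectors. Hence $\sum_{i<n_0}\|T_iy(n)-y(n)\|=O(h(n))$. For $n_0\le i\le n$, Taylor's formula gives

$$\|T_iy(n)-y(n)-\Xi_iy(n)\|\le\|\Xi_i\|\,\|\Xi_iy(n)\|.$$

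If $i\le n/8$, then $\Xi_i$ and $y(n)$ involve disjoint sets of reserve vectors, because $\log8>2$. In that case $\|\Xi_iy(n)\|\le\|\Xi_i\|h(n)$. These remainders therefore sum to $O(\mathcal Eh(n))$. The remainders with $n/8<i\le n$ sum to $O(nm^2\psi'(n)^2)$. Using (3.5) and (3.7), we obtain

$$\xi_n:=\|\beta y(n)+(1-\beta)M_ny(n)-y(n+1)\|=O\Big(\frac{h(n)}n+m^2\psi'(n)^2\Big).$$

By (3.4) and (3.6), $\sum_{a\le n<b}\xi_n\to0$. Since $y'\to0$ uniformly, also $M_ny(n)-y(n)\to0$ uniformly on $[a,b)$.

*Step 3: the iterates follow the curve.* If $n$ is a pulse, then $y(t)=R(t)c(0)$ for some $t\in[n,n+1)$. Lemma 2.5(ii) and (iii) give

$$\|R(t)c(0)-\bar u\|\le2\sum_{|j|>m_0}\bar c_j+o(1).$$

Thus, for late triples, both $y(n)$ and $M_ny(n)$ are within $\varepsilon$ of $\bar u$ at every pulse in $[a,b)$.

Put $d_n=\|x_n-y(n)\|$. By (2.1),

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\|\bar u-M_ny(n)\|+\xi_n\le(1-\alpha_n)d_n+\varepsilon\alpha_n+2n^{-2}+\xi_n.$$

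Let $n$ be the last pulse in $[a,b)$. By (ii), $\alpha([a,n))\to\infty$, so $d_n\le\varepsilon+o(1)$. A sufficiently late triple gives $\|x_n-\bar u\|\le3\varepsilon$. Repeating the construction with $\varepsilon\to0$ proves the lemma. □

We can now prove the main theorem.

**Theorem 3.2.** *Let $\beta_n\equiv\beta\in(0,1)$, $r_n\equiv r>0$ and $0<\tau\le1$, and let $1\le L_n\le n$ be integers. Put*

$$\Lambda_n=(\log n)^\tau,\qquad L_n^*=\sqrt{n\Lambda_n^3}.$$

(a) *If $L_n=O(L_n^*)$, every sequence in $(0,1-\beta]$ satisfying (1.6) is universal on every $C$.*

(b) *If $L_n/L_n^*\to\infty$, there is a sequence in $(0,1-\beta]$ satisfying (1.6) that is universal on $C$ if and only if $C$ is boundedly compact. On every other $C$, there are data for which $\{x_n\}$ does not converge weakly to any point of $\Theta$.*

**Proof of (a).** Covering an interval by consecutive windows $[k,k+L_k)$, we obtain from (1.6)

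$$\alpha([n,2n))=O(1/\Lambda_n).\tag{3.8}$$

This uses only $L_n\le n$, and it implies (1.5). When $L_n=O(L_n^*)$, the same covering gives

$$\alpha(\{n:|n-k|\le L_n^*\})=O\big(\sqrt{\Lambda_k/k}\big).\tag{3.9}$$

We verify (3.2). Take $z$ as the origin of $H_1$. This does not affect the estimates of Lemma 3.1, and it makes $g$ linear. Let $E=[N,N')$, where $N$ is large and $\alpha(E)\le1$. Implied constants will not depend on $E$ or on the scale $q$ introduced below. By (3.8) and Lemma 3.1(ii),

$$\sum_{N/2\le k\le2N'}(D_k+v_k)=O(1).\tag{3.10}$$

*Step 1: local means.* Let $\ell_n$ be the largest power of $2$ not exceeding $\sqrt{n\Lambda_n}$. For integers $q$ with $2^{-q}\le\Lambda_N$, put

$$\ell_{n,q}=\max\{1,2^{-q}\ell_n\},\qquad E^q=\{n\in E:\ell_n\ge2^q\}.$$

We have $\ell_{n,q}\le L_n^*\le n/2$ on $E$, and $n\ge2^q$ on $E^q$. Writing $\ell=\ell_{n,q}$, define

$$x^+_{n,q}=\frac1\ell\sum_{i=0}^{\ell-1}x_{n+i},\qquad x^-_{n,q}=\frac1\ell\sum_{i=1}^{\ell}x_{n-i},\qquad X_q=\sum_{n\in E}\alpha_nx^+_{n,q}=\sum_m\nu_q(m)x_m.$$

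Here $\nu_q(m)$ is the sum of $\alpha_n/\ell_{n,q}$ over those $n\in E$ with $n\le m<n+\ell_{n,q}$. These weights have total mass $\alpha(E)$, and (3.9) gives $\nu_q(m)=O(2^q/m)$. Hence, by (3.10),

$$\sum_m\nu_q(m)\,mD_m=O(2^q).\tag{3.11}$$

For a nonnegative sequence $w$, write $[w]_{n,q}=\sum_{|k-n|\le\ell_{n,q}}w_k$. Interchanging sums and using (3.9) and (3.10), we get

$$\sum_{n\in E^q}\alpha_n[v]_{n,q}=O\big(\max\{N,2^q\}^{-1/3}\big).\tag{3.12}$$

Suppose next that $(k+1)w_k$ is nondecreasing for $k\le m$, where $m\le\infty$. If $4n\le m$, every term of $[w]_{n,q}$ is at most $8\min_{2n\le k\le4n}w_k$. For $n\in E^q$ it follows that

$$[w]_{n,q}^2=O\Big(4^{-q}\Lambda_n\sum_{k=2n}^{4n}w_k^2\Big).$$

By (3.8), $\sum_{k/4\le n\le k/2}\alpha_n\Lambda_n=O(1)$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{n\in E^q,\ 4n\le m}\alpha_n[w]_{n,q}=O\Big(2^{-q}\Big(\sum_{N\le k\le m}w_k^2\Big)^{1/2}\Big).\tag{3.13}$$

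*Step 2: comparison with later iterates.* Since $r_n$ is constant, for $k\le m$ we have

$$\|W_kx_m-x_m\|\le\omega_k(m):=\|x_m-u_m\|+\frac1{k+1}\sum_{i=0}^k\|u_m-T_iu_m\|.$$

The sequence $(k+1)\omega_k(m)$ is nondecreasing in $k$, and Lemma 2.3 gives

$$\sum_{k\le m}\omega_k(m)^2\le8(m+1)D_m.\tag{3.14}$$

By Lemma 3.1(i), $\|x_{k+1}-x_m\|\le\|x_k-x_m\|+\omega_k(m)+O(\alpha_k)$. For $p\in\Theta$, we also have

$$2\langle x_k-x_{k+1},x_m-p\rangle=\|x_k-p\|^2-\|x_{k+1}-p\|^2+\|x_{k+1}-x_m\|^2-\|x_k-x_m\|^2.$$

Thus, for a constant $K_0$,

$$\langle x_k-x_{k+1},x_m-p\rangle\le K_0\big(\omega_k(m)+v_k(p)\big),\qquad k\le m.\tag{3.15}$$

We use such one-sided bounds as follows. Suppose that $w_k\ge0$ and $\langle x_k-x_{k+1},y\rangle\le w_k$ for $|k-n|\le\ell_{n,q}$. Then, for $q'\ge q$,

$$\langle x^-_{n,q},y\rangle-[w]_{n,q}\le\langle x^+_{n,q'},y\rangle\le\langle x^+_{n,q},y\rangle+[w]_{n,q}.\tag{3.16}$$

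The first inequality holds because every index in $x^-_{n,q}$ precedes every index in $x^+_{n,q'}$. The second holds because $\ell_{n,q'}$ divides $\ell_{n,q}$, so that $x^+_{n,q}$ is an average of forward shifts of the mean $x^+_{n,q'}$.

*Step 3: forward and backward means agree at most scales.* We claim that

$$\sum_{q\ge0}\sigma_q^2=O(1),\qquad\text{where }\sigma_q^2=\sum_{n\in E^q}\alpha_n\|x^+_{n,q}-x^-_{n,q}\|^2.\tag{3.17}$$

Let $m=k+d$ with $d\ge1$. The vector $M_mu_m-M_ku_m$ is a linear combination of the vectors $T_iu_m-u_m$, $i\le m$. The squares of its coefficients sum to $d/((k+1)(m+1))$, so its norm is at most $\sqrt{dD_m/(k+1)}$. Since $\beta_n$ and $r_n$ are constant,

$$\|x_{k+d+1}-x_{k+1}\|\le\|x_{k+d}-x_k\|+\sqrt{dD_{k+d}/(k+1)}+O(\alpha_k+\alpha_{k+d}).$$

Let $d\le n$. By (3.8), Lemma 3.1(ii) and the Cauchy–Schwarz inequality, the error terms sum to $O(\sqrt d)$ over $k\in[n,5n]$. Hence $k\mapsto\|x_{k+d}-x_k\|^2$ has total variation $O(\sqrt d)$ there. The total variation of $\|x_k\|^2$ there is $O(1)$. Now put

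$$\Phi_\ell(k):=\Big\|\frac1\ell\sum_{i=0}^{\ell-1}x_{k+i}\Big\|^2=\frac1\ell\sum_{i=0}^{\ell-1}\|x_{k+i}\|^2-\frac1{2\ell^2}\sum_{i,j=0}^{\ell-1}\|x_{k+i}-x_{k+j}\|^2.$$

It follows that $\Phi_\ell$ has total variation $O(\sqrt\ell)$ on $[n,4n]$ whenever $\ell\le n$.

For $n\in E^q$ and $\ell=\ell_{n,q}$, the parallelogram law gives

$$\begin{aligned}\tfrac14\|x^+_{n,q}-x^-_{n,q}\|^2&=\tfrac12\Phi_\ell(n)+\tfrac12\Phi_\ell(n-\ell)-\Phi_{2\ell}(n-\ell)\\&\le\Phi_\ell(n)-\Phi_{2\ell}(n)+\sum_{k=n-\ell}^{n-1}\ \sum_{l\in\{\ell,2\ell\}}|\Phi_l(k+1)-\Phi_l(k)|.\end{aligned}$$

Multiply by $\alpha_n$ and sum over $n$ and $q\ge0$. For each $n$, the length $\ell$ runs through $1,2,4,\dots,\ell_n$. Thus the first difference telescopes and contributes $O(1)$.

For the last term, group the indices $n$ into blocks $[2^j,2^{j+1})$. A block involves $O(j)$ lengths, each of size $O(\sqrt{j2^j})$. For each length, (3.9) shows that each $k$ receives total weight $O(\sqrt{j2^{-j}})$. The block therefore contributes $O(j^22^{-j/4})$. This is summable, and (3.17) follows.

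*Step 4: passing between scales.* Let $1\le q\le q'\le25q/16$, and put $Z_n=x^+_{n,q'}-x^+_{n,q}$. Then $Z_n=0$ for $n\notin E^q$. For $n\in E^q$ and $m\ge4n$, (3.15) with $p=0$ and (3.16) give

$$|\langle Z_n,x_m\rangle|=O\big(\|x^+_{n,q}-x^-_{n,q}\|+[\omega(m)+v]_{n,q}\big).$$

By (3.12)–(3.14),

$$\sum_{n\in E^q,\ 4n\le m}\alpha_n|\langle Z_n,x_m\rangle|=O\big(\sigma_q+2^{-q}\sqrt{mD_m}+2^{-q/3}\big).\tag{3.18}$$

Expand

$$\|X_{q'}-X_q\|^2=\sum_{n,n'\in E^q}\alpha_n\alpha_{n'}\langle Z_n,Z_{n'}\rangle.$$

By symmetry, it suffices to consider $n\le n'$. The pairs with $n'<4n$ contribute $O(q^{-\tau})$, by (3.8) and $n\ge2^q$. For the other pairs, expand $Z_{n'}$ into its terms $x_m$, all of which have $m\ge4n$. Their contribution is at most the sum of (3.18) against the weights $\nu_q(m)+\nu_{q'}(m)$. By (3.11), we obtain

$$\|X_{q'}-X_q\|^2=O\big(q^{-\tau}+\sigma_q+2^{q'/2-q}+2^{-q/3}\big)=O(q^{-\tau}+\sigma_q).$$

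By (3.17), for every large $j$ there is an integer $q_j\in[(5/4)^j,(5/4)^{j+1})$ with $\sigma_{q_j}=O(q_j^{-1/2})$. Hence

$$\|X_{q_{j+1}}-X_{q_j}\|=O\big((4/5)^{\tau j/4}\big).$$

Also $X_q=\sum_{n\in E}\alpha_nx_n$ for all sufficiently large $q$. Summing the geometric series, we find that for every $\varepsilon>0$ there is $\bar q$, independent of $E$, such that

$$\Big\|\sum_{n\in E}\alpha_nx_n-X_q\Big\|\le\varepsilon\quad\text{for some }q\in[1,\bar q].\tag{3.19}$$

*Step 5: conclusion.* Suppose that (3.2) fails for a sequence of intervals $E$. By (3.19), we may pass to a subsequence and fix $q\ge1$ so that

$$\alpha(E)\to a>0,\qquad X_q\rightharpoonup ay,\qquad g(y)>0.$$

Thus $y\notin\Theta$. Put $p=P_\Theta y$. By a diagonal argument, we may also assume that

$$\sum_m\nu_q(m)\|u_m-T_iu_m\|\to a\theta_i\quad\text{for every }i.$$

The Cauchy–Schwarz inequality and (3.11) give $\sum\theta_i^2<\infty$ and $\sum_m\nu_q(m)\|x_m-u_m\|\to0$. For fixed $k$, sum (3.15) against $\nu_q(m)$ and pass to the limit. This gives

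$$\langle x_k-x_{k+1},y-p\rangle\le K_0(w_k+v_k(p)),\qquad w_k=\frac1{k+1}\sum_{i=0}^k\theta_i.$$

The sequence $w$ does not depend on $E$, and it is square summable by Lemma 2.3.

Fix any integer $q_*<0$. Eventually $2^{-q_*}\le\Lambda_N$, and $E^{q_*}=E$. By (3.16), (3.12) and (3.13),

$$\langle X_q-X_{q_*},y-p\rangle\le O\Big(2^{-q_*}\Big(\sum_{k\ge N}w_k^2\Big)^{1/2}+N^{-1/3}\Big)\to0.$$

Consequently, the affine function $h(x)=\langle x-p,y-p\rangle$ satisfies

$$\liminf\sum_m\nu_{q_*}(m)h(x_m)\ge a\|y-p\|^2.$$

But $h\le0$ on $\Theta$. Lemma 3.1(iv) with $\varepsilon=\|y-p\|^2/2$ and (3.11) bound the same sum by $\frac a2\|y-p\|^2+O(2^{q_*})+o(1)$. Letting $q_*\to-\infty$ gives a contradiction. Thus (3.2) holds, and Lemma 3.2 proves (a).

**Proof of (b).** For $s=1,2,\dots$, choose a large integer $a=a_s$, and put

$$\lambda=\Lambda_a,\qquad b=b_s=\lceil a\exp(s\lambda)\rceil,\qquad\psi(t)=s^{-2}\lambda^{-3/2}\sqrt t.$$

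Since $L_n/L_n^*\to\infty$, we can take $a$ so large that $L_n\psi'(n)\ge1$ for all $n\ge a/2$. We also require condition (i) of Lemma 3.3, $\psi(a)\ge2/(1-\beta)$, and $a_s>2b_{s-1}$ when $s>1$. At the pulses in $[a,b)$, set

$$\alpha_n=\frac1{n\Lambda_n\psi'(n)}=\frac2{\Lambda_n\psi(n)}.$$

At all remaining indices, set $\alpha_n=(1-\beta)(n+1)^{-2}$.

A window $[n,n+L_n)$ meets at most one of the intervals $[a,b)$, and only if $n\ge a/2$. It then contains at most $L_n\psi'(n)+1\le2L_n\psi'(n)$ pulses, each of weight at most $1/(n\Lambda_n\psi'(n))$. This proves the second part of (1.6).

Let $t_k=\psi^{-1}(k)$ for integers $k\in[\psi(a),\psi(b))$. The pulses $\lfloor t_k\rfloor$ are distinct, and the first $t_k$ is at most $4a$. Since $\log(t_{k+1}/t_k)\le2/k$, the weight at $\lfloor t_k\rfloor$ is at least $\int_{t_k}^{t_{k+1}}dt/(t\log^\tau t)$. Using $(\log a+v)^\tau\le\lambda+v$ for $v\ge0$, we obtain

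$$\alpha([a,b))\ge\int_0^{s\lambda}\frac{dv}{\lambda+v}-\log4=\log\frac{1+s}4\to\infty.$$

In particular, $\sum\alpha_n=\infty$. Finally,

$$\log^2(b/a)\sum_{n=a}^b\psi'(n)^2=O\big(s^{-4}\lambda^{-3}\log^3(b/a)\big)=O(1/s).$$

If $C$ is not boundedly compact, Lemma 3.3 gives iterates with a strong cluster point outside $\Theta$. If $C$ is boundedly compact, the sequence is universal by (3.8) and Theorem 3.1(b). □

**Remark 3.1.** For arbitrary $T_i$, Theorem 3.1(a) rules out step sizes of order $1/n$, which [1] allows. The counterexample works on a segment and uses only two distinct mappings. Once (1.4) is replaced by (1.5), Theorem 3.2(b) shows that compactness of $C$ can be weakened to bounded compactness and no further. The condition $|r_{n+1}-r_n|\to0$ of [1] is not needed in Theorem 3.1.

**Remark 3.2.** Theorem 3.2 determines the critical window length in (1.6). It does not characterize all universal sequences on sets that are not boundedly compact. Part (a) uses the constancy of $\beta_n$ and $r_n$, and we do not claim it for variable parameters.

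## 4. Numerical examples

We give two examples with explicit data. Both are verified analytically.

**Example 4.1.** Let $\beta_n=1/2$, $r_n=1$ and $p\ge1$. Put

$$\alpha_n=\begin{cases}1/(k\log k),&n=\lfloor k^p\rfloor\text{ for an integer }k\ge3,\\ 1/(2(n+1)^2),&\text{otherwise.}\end{cases}$$

On a boundedly compact set, this sequence is universal for every $p$. On any other closed convex set, it is universal if and only if $p\le2$. Thus, on such sets, the viscosity may be concentrated at the squares but not at the cubes.

**Proof.** A window of length $L_n=\lceil n^{1-1/p}\rceil$ starting at $n$ contains $O(1)$ of the indices $\lfloor k^p\rfloor$. Each has weight $O(n^{-1/p}/\log n)$. Hence (1.6) holds with $\tau=1$, and so does (1.5). Theorems 3.1(b) and 3.2(a) give the positive assertions.

For $p>2$, apply Lemma 3.3 with $\psi(t)=t^{1/p}$ and $b=\lfloor a^{\log a}\rfloor$. Here $\alpha([a,b))=\log\log a+O(1)$, and the expression in condition (iii) is $O(a^{2/p-1}\log^4a)\to0$. □

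The second example explains the choice of $1/(n\log n)$ as the reference step size.

**Example 4.2.** In (2.1), let $C=[0,1]^2$, $T_0(s,t)=(0,t)$, $T_i=I$ for $i\ge1$, $x_0=(0,0)$ and $\bar u=(1,1)$. Then $z=(0,1)$. For all parameters satisfying Assumption 2.1(v),

$$\limsup_{n\to\infty}\,(\log n)\|x_n-z\|\ge1.$$

If $\alpha_n=1/(n\log n)$ for large $n$, then $\|x_n-z\|=O(1/\log n)$.

**Proof.** We have $x_n-z=(s_n,-\pi_n)$, where $s_n$ satisfies (3.3) and $\pi_n=\prod_{k<n}(1-\alpha_k)$. Suppose that $\|x_n-z\|\le c/\log n$ eventually, with $c<1$. Then (3.3) gives $\alpha_n\to0$ and

$$\sum_{k<n}\alpha_k(1-s_k)\le c\log\log n+O(1).$$

Hence $\pi_n\ge(\log n)^{-c-o(1)}$, a contradiction.

For the stated step sizes, $\pi_n=O(1/\log n)$. Also, for some $\kappa>0$ and all large $n$,

$$s_{n+1}\le\Big(1-\frac\kappa n\Big)s_n+\frac1{n\log n}.$$

Since $1/\log n-1/\log(n+1)\le1/(n\log^2n)$, induction gives $s_n\le K/\log n$ for a sufficiently large $K$. □
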